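# Verifiability Replaces Commitment When There Are Many Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed sender makes one verifiable statement about $n$ independent copies of a persuasion problem with finitely many states and a compact set of actions. Payoffs are continuous and additive across copies but otherwise arbitrary, and statements may refer to a payoff-irrelevant random label. We prove that a coalition-proof equilibrium exists and that *every* such equilibrium gives the sender his Bayesian persuasion payoff up to $O(1/\sqrt n)$ per copy. This rate cannot be improved in general. The result holds even when a single copy unravels completely. Without labels, we prove existence and convergence for state-independent sender preferences and finitely many actions, provided that either the state space is rich, or it is finite and the receiver's payoffs are generic.

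## 1. Introduction

Parties who hold evidence often hold it about many matters at once. A prosecutor has a docket, a bank sells a pool of loans, and a school places a graduating class. Such senders are routinely modeled as committing to an experiment before they learn the facts (Kamenica and Gentzkow, 2011). A weaker assumption is that they learn the facts first and cannot lie about them. When do the two assumptions lead to the same prediction?

Titova and Zhang (2025) answer this question for a single decision and a sender with state-independent preferences. They find two obstacles. A commitment outcome must be deterministic to arise in equilibrium, and in no state may it pay the sender less than he can secure by revealing that state. Both obstacles disappear when the receiver has two actions and the state space is rich, but otherwise they can be severe. Even when they disappear, full revelation remains an equilibrium, so verifiability permits the commitment outcome without predicting it.

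We consider a sender (he) who observes the states of $n$ independent and identical cases, each with finitely many states, and makes one true statement about them. The receiver (she) then acts in each case, and payoffs are averaged across cases. The sender's preferences may depend on the state in any way. As in Section 5 of Titova and Zhang, his statement may mention a payoff-irrelevant random label. We call an equilibrium *coalition-proof* if no group of sender types, of positive probability, would all gain by proving membership in the group and being taken at their word.

Our first result (Theorem 1) is that a coalition-proof equilibrium exists. Our main result (Theorem 2) is that all such equilibria approach Bayesian persuasion. The sender's payoff per case is within $O(1/\sqrt n)$ of his commitment payoff, and the outcome is close to a commitment outcome in all but $O(\sqrt n)$ cases. Neither result needs monotonicity, worst-case types, or genericity. Payoff convergence extends to states that follow a stationary Markov chain with positive transitions (Proposition 2). It also holds in the label-free main model of Titova and Zhang, under a generic condition when the state space is finite (Theorem 3).

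To see the idea, suppose that a sizable set of types earns clearly less than the commitment payoff. Imagine running the optimal experiment case by case. After some realization, these types still have sizable probability. They would like to identify themselves and have the receiver act as she would after that realization. The difficulty is that their announcement is informative. An optimal experiment typically leaves the receiver indifferent, so a tiny change in her beliefs could reverse all her decisions. We show that the dissatisfied types can always be reweighted so that her beliefs are *exactly* right in all but $O(\sqrt n)$ cases (Lemma 2). The reweighted group blocks the equilibrium.

### Related Literature

Grossman (1981) and Milgrom (1981) showed that verifiable information can unravel. Recent papers identify preferences under which *some* equilibrium instead attains or approximates the commitment payoff. Shishkin, Titova, and Zhang (2026) treat state-independent preferences with a receiver who cares about the posterior mean. Ali, Kleiner, and Zhang (2026) assume that full revelation is worst for the sender, that every message has a worst-case type, and a continuity condition. They show that none of these can be dropped, and they stress that the value of commitment depends on equilibrium selection. Other foundations use a mediator (Whitmeyer and Zhang, 2026) or private experimentation (Arieli and Stewart, 2025; Dai, Fudenberg, and Pei, 2026). We replace restrictions on preferences by a large number of cases, and we obtain selection as well as attainability.

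Our refinement descends from Grossman and Perry (1986), Farrell (1993), and Bertomeu and Cianciaruso (2018). It is the single-message version of the criterion of Gieczewski and Titova (2026), whose paper is the closest to ours. They study state-independent preferences. With labels, they construct coalition-proof equilibria greedily and find a value that generally falls short of the commitment payoff. We establish existence for state-dependent preferences and show that the shortfall vanishes under replication, much as the core of an economy shrinks in Debreu and Scarf (1963). Koessler and Skreta (2023) prove a related existence theorem for an informed designer who, unlike our sender, does not observe the outcome of his randomization before he chooses.

That linking decisions relaxes incentive constraints is known from Jackson and Sonnenschein (2007) and, for cheap talk, Chakraborty and Harbaugh (2007). Fixing the frequencies of unverifiable messages, however, supports only outcomes that are cyclically monotone for the sender (Lin and Liu, 2024). No such condition appears here. Le Treust and Tomala (2019) study many copies of a persuasion problem under commitment and a capacity constraint. Whitmeyer (2026) shows that selling many goods can substitute for a monopolist's commitment to prices.

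## 2. Model

A *case* consists of a finite state space $\Theta$, a full-support prior $\mu_0$, a compact metric action space $J$, and continuous payoffs $u:J\times\Theta\to\mathbb R$ for the receiver (R) and $v:J\times\Theta\to[0,1]$ for the sender (S). The game with $n$ cases runs as follows.

1. S learns his *type* $t=(\omega,x)$. The state profile $\omega=(\theta_1,\dots,\theta_n)\in\Omega:=\Theta^n$ has distribution $P=\mu_0^{\otimes n}$ unless stated otherwise. The *label* $x$ is independent of $\omega$ and uniform on $[0,1]$. We also write $P$ for the distribution of $t$.
2. S sends a Borel set $m\subseteq\Omega\times[0,1]$ that contains $t$.
3. R sees $m$ and chooses $a=(j_1,\dots,j_n)\in J^n$.
4. R and S receive, respectively,
$$U(a,\omega)=\frac1n\sum_i u(j_i,\theta_i)\qquad\text{and}\qquad V(a,\omega)=\frac1n\sum_i v(j_i,\theta_i).$$

We extend $U$ and $V$ linearly to mixed actions. A profile $a$ is a best response to a belief $\beta\in\Delta\Omega$ exactly when each $j_i$ is a best response to the marginal $\beta_i$.

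**Definition 1.** An *equilibrium* assigns a finitely supported lottery over available messages to each type, and a belief $q(m)\in\Delta\Omega$ and an action $\tau(m)\in\Delta(J^n)$ to each message, so that

(i) each type $(\omega,x)$ uses only messages that maximize $V(\tau(m),\omega)$ among those available to him;

(ii) $\tau(m)$ is a best response to $q(m)$;

(iii) $q$ is a version of the conditional distribution of $\omega$ given the message;

(iv) $q(m)$ is supported on the projection of $m$ onto $\Omega$.

Strategies and beliefs are understood to be measurable. We write $w(t)$ for the equilibrium payoff of type $t$, so S's ex-ante payoff is $\mathbb E w$.

**Definition 2.** A Borel set $C$ of types with $P(C)>0$ *blocks* an equilibrium if R has a best response $\tau$ to $P(\cdot\mid C)$ such that $V(\tau,\omega)>w(\omega,x)$ for all $(\omega,x)\in C$. An equilibrium is *coalition-proof* if no set blocks it.

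Only members of $C$ can send the message $C$. If R interprets it by conditioning her prior, all of them want to send it, which confirms her interpretation.

## 3. Equilibrium Analysis

With state-dependent preferences, even a fully revealing equilibrium need not exist. Suppose R wants to match a binary state and S wants her to miss it. However she responds to the vacuous message, S prefers it to revelation in one of the states. Nor can we build an equilibrium by forming the best coalition first, since types disagree about which one is best.

Instead, we look for a payoff floor that all types can reach simultaneously and that no coalition can strictly exceed. The next lemma is a version of Scarf's (1967) theorem, proved in the manner of Shapley and Vohra (1991). Both it and Theorem 1 allow any full-support prior $P$ on $\Omega$.

**Lemma 1.** *There is a function $\underline w:\Omega\to\mathbb R$ with the following properties.*

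*(a) The prior is a convex combination $P=\sum_k\lambda_k\beta^k$ of at most $|\Omega|$ beliefs, with best responses $\tau^k$ such that $V(\tau^k,\omega)\ge\underline w(\omega)$ for all $\omega\in\operatorname{supp}\beta^k$.*

*(b) If $\tau$ is a best response to a belief $\beta$, then $V(\tau,\omega)\le \underline w(\omega)$ for some $\omega\in\operatorname{supp}\beta$.*

**Proof.** Let $G$ be the compact set of pairs $(\beta,\tau)$ in which $\tau$ is a best response to $\beta$. For $z\in\Delta\Omega$, define
$$g(z,\beta,\tau)=\min_{\omega\in\operatorname{supp}\beta}\big[V(\tau,\omega)+2|\Omega|z(\omega)\big],\qquad h(z)=\max_{(\beta,\tau)\in G}g(z,\beta,\tau).$$
Every belief close enough to $\beta$ has a support containing $\operatorname{supp}\beta$. Hence $g$ is jointly upper semicontinuous and the maximum is attained. Since $h$ is Lipschitz, the set of maximizers has a closed graph in $z$. Let $\Phi(z)$ be the convex hull of the beliefs that appear in maximizers. By Carathéodory's theorem, $\Phi$ also has a closed graph.

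A degenerate belief at a profile with $z(\omega)\ge1/|\Omega|$ shows that $h(z)\ge2$. Because $V\le1$, every $\beta\in\Phi(z)$ therefore satisfies $\operatorname{supp}\beta\subseteq\operatorname{supp}z$.

By Kakutani's theorem, there are $z,\beta\in\Delta\Omega$ with
$$z\in\arg\max_{z'\in\Delta\Omega}z'\cdot(P-\beta)\qquad\text{and}\qquad\beta\in\Phi(z).$$
If $\beta\ne P$, the maximum is positive, so $\beta(\omega)<P(\omega)$ throughout $\operatorname{supp}z$. This contradicts $\beta(\operatorname{supp}z)=1$. Thus $P\in\Phi(z)$.

Set $\underline w(\omega)=h(z)-2|\Omega|z(\omega)$. Part (a) follows from $P\in\Phi(z)$ and Carathéodory's theorem, and part (b) follows from the definition of $h$. ∎

**Theorem 1.** *For every $n$ and every full-support prior on $\Omega$, there is a coalition-proof equilibrium in which S plays a pure strategy and uses at most $|\Omega|$ messages.*

**Proof.** Take the objects in Lemma 1, with all $\lambda_k>0$. For each $\omega$, split the labels into intervals of lengths $\lambda_k\beta^k(\omega)/P(\omega)$, one for each $k$ with $\beta^k(\omega)>0$. Let $W_k$ collect the types whose interval has index $k$. These sets partition the type space, and $P(\cdot\mid W_k)=\beta^k$. Let the types in $W_k$ send $W_k$, and let R answer with $\tau^k$. Every type $(\omega,x)$ then receives at least $\underline w(\omega)$, and no other on-path message is available to him.

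Next, take an off-path message and let $D\subseteq\Omega$ be its projection. We select R's belief through an auxiliary fixed point, a device also used by Koessler and Skreta (2023). The correspondence
$$Y(\beta)=\{V(\tau,\cdot):\tau\text{ is a best response to }\beta\}\subseteq[0,1]^\Omega$$
has nonempty convex values and a closed graph. By Kakutani's theorem, there are $\beta\in\Delta D$ and $y=V(\tau,\cdot)\in Y(\beta)$ such that $\beta$ maximizes $\beta'\cdot(y-\underline w)$ over $\beta'\in\Delta D$. Every profile in $\operatorname{supp}\beta$ then maximizes $y-\underline w$ on $D$. By Lemma 1(b), that maximum is at most zero. Assigning $(\beta,\tau)$ to the message thus deters every type who can send it.

Finally, take any Borel set $C$ with $P(C)>0$ and any best response $\tau$ to $P(\cdot\mid C)$. By Lemma 1(b), some $(\omega,x)\in C$ has $V(\tau,\omega)\le\underline w(\omega)\le w(\omega,x)$. So $C$ does not block. ∎

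Since Lemma 1(b) applies to all beliefs, this equilibrium also withstands coalitions that randomize over several messages. The following example shows how much the number of cases can matter.

**Example 1.** Each of $n$ products is independently good ($\theta=1$) or bad ($\theta=0$) with equal probability. Let $J=[0,1]$, $u=-(j-\theta)^2$, and $v=2j-j^2$. R's action equals her posterior probability that the product is good. Because $v$ is concave, a committed sender stays silent and earns $3/4$. When $n=1$, the good type can secure $1$, so every equilibrium reveals the state and S earns $1/2$.

For general $n$, let S announce only the number $k$ of good products, earning $v(k/n)$. Off path, let R believe in a profile with the fewest good products that the message allows. A deviation then pays at most $k/n\le v(k/n)$. By Jensen's inequality, a coalition earns at most $v$ of its average share of good products, so its members with the highest share do not gain. This equilibrium is therefore coalition-proof, and it pays $3/4-1/(4n)$. Full revelation is still an equilibrium, but for $n\ge2$ the types with exactly one good product block it.

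In this example the aggregate unravels, yet R learns almost nothing about any one product. General coalition-proof equilibria need not be symmetric, and types who pool need not share a payoff, so the general argument takes a different route.

## 4. Value of Commitment

An *outcome* of a case is a distribution $\alpha$ on $J\times\Theta$ with marginal $\mu_0$. It is *obedient* if the action $j$ is almost surely a best response to $\alpha(\cdot\mid j)$. Obedient outcomes form a weakly compact set. Those that maximize $\int v\,d\alpha$ are the *commitment outcomes*, and the maximum $V^*$ is the *commitment payoff*. It is attained by an experiment with finitely many signals, each followed by a pure best response (Kamenica and Gentzkow, 2011).

Any equilibrium of the $n$-case game induces an obedient outcome $\alpha_i$ in each case $i$, and so does any experiment about $\omega$. Hence $V^*$ is also the commitment payoff with $n$ cases, and every equilibrium has $\mathbb Ew\le V^*$.

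### 4.1. Independent Cases

The key step concerns arbitrary subsets of a product space. We state it in a form that also covers the rich state spaces of Section 5. Write $\operatorname{osc}f$ for the essential supremum of $f$ minus its essential infimum.

**Lemma 2.** *Let $Q=Q_1\otimes\dots\otimes Q_r$ be a product probability measure and let $\gamma\in(0,1]$. For each $i$, let $F_i$ be a finite-dimensional linear space of bounded measurable functions of coordinate $i$ such that*
$$\operatorname{Var}_{Q_i}(f)\ge\gamma\,(\operatorname{osc}f)^2\quad\text{for all }f\in F_i.\tag{1}$$
*Suppose $Q(A)=\delta>0$. Then there are a probability measure $\beta$ concentrated on $A$, with bounded density relative to $Q$, and a set $I$ of at most $22\gamma^{-1}\sqrt r\,\log(1/\delta)$ coordinates, such that*
$$\int f\,d\beta=\int f\,dQ\quad\text{for all }i\notin I\text{ and }f\in F_i.$$

For fair coins, a conclusion of this kind follows from Kleitman's (1966) diameter theorem. Our proof discards influential coordinates, an idea familiar from Ben-Or and Linial (1985), and then uses Stein's (1986) method of exchangeable pairs.

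**Proof.** *Step 1: choosing $I$.* For a set $I$ of coordinates, let $A_I$ be the set of points from which redrawing the coordinates in $I$ leads into $A$ with positive probability. Thus $A_\varnothing=A$. Put $\eta=\gamma/(21\sqrt r)$ and choose $I$ to maximize $(1+\eta)^{-|I|}Q(A_I)$. Comparison with the empty set gives $(1+\eta)^{|I|}\le1/\delta$. Since
$$\log(1+\eta)\ge\frac{\eta}{1+\eta}\ge\frac{\gamma}{22\sqrt r},$$
the set $I$ has the required size.

Write $B=A_I$ and draw $X$ from $Q(\cdot\mid B)$. For $i\notin I$, obtain $X^{(i)}$ from $X$ by independently redrawing coordinate $i$ from $Q_i$. Let $p$ be the probability of $B$ conditional on all coordinates other than $i$. By Fubini's theorem, $\{p>0\}=A_{I\cup\{i\}}$. Using $p(1-p)\le\mathbf 1_{\{p>0\}}-p$ and the optimality of $I$, we get
$$\Pr(X^{(i)}\notin B)=\frac{\int p(1-p)\,dQ}{Q(B)}\le\frac{Q(A_{I\cup\{i\}})-Q(B)}{Q(B)}\le\eta.\tag{2}$$

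*Step 2: separation.* Let $H$ be the finite-dimensional space of sums $f=\sum_{i\notin I}f_i$, where each $f_i$ is an element of $F_i$ minus its $Q_i$-mean. We identify functions that agree $Q$-almost everywhere. Each probability measure $\beta$ on $A$ with bounded density defines a linear functional $f\mapsto\int f\,d\beta$ on $H$. These functionals form a nonempty convex set, and we must show that it contains zero.

Suppose it does not. By separation, some nonzero $f\in H$ has $\int f\,d\beta\ge0$ for all such $\beta$, so $f\ge0$ almost everywhere on $A$. Because $f$ does not depend on the coordinates in $I$, Fubini's theorem gives $f\ge0$ almost everywhere on $B$. Let $\rho_i=\operatorname{osc}f_i$ and rescale $f$ so that $\sum_{i\notin I}\rho_i^2=1$.

*Step 3: a contradiction.* Put $Y=f(X)\ge0$ and $D_i=f(X^{(i)})-f(X)$. Almost surely $|D_i|\le\rho_i\le1$. Since each $f_i$ has mean zero and satisfies (1),
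$$\sum_{i\notin I}\mathbb E[D_i\mid X]=-Y,\qquad\sum_{i\notin I}\mathbb E[D_i^2\mid X]\ge\sum_{i\notin I}\operatorname{Var}_{Q_i}(f_i)\ge\gamma.$$
Let $\varphi(s)=e^{-s}-s$. We have $\varphi''\ge e^{-Y-1}$ on $[Y-1,Y+1]$, so Taylor's theorem gives
$$\sum_{i\notin I}\mathbb E\big[\varphi(Y+D_i)-\varphi(Y)\mid X\big]\ge Y(1+e^{-Y})+\frac{\gamma}{2e}e^{-Y}\ge\frac{\gamma}{2e}.\tag{3}$$
The last inequality uses $Y\ge0$ and $e^{-Y}\ge1-Y$.

On the other hand, the law of $(X,X^{(i)})$, restricted to the event $X^{(i)}\in B$, is symmetric in its two arguments. That event therefore contributes zero to the expectation of $\varphi(f(X^{(i)}))-\varphi(f(X))$. Since $|\varphi'|\le e+1$ on $[-1,\infty)$, inequality (2) and the Cauchy–Schwarz inequality give
$$\sum_{i\notin I}\mathbb E\big[\varphi(Y+D_i)-\varphi(Y)\big]\le(e+1)\,\eta\sum_{i\notin I}\rho_i\le(e+1)\,\eta\sqrt r=\frac{(e+1)\gamma}{21}.$$
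As $2e(e+1)<21$, this contradicts (3). ∎

Suppose each $Q_i$ has finite support and gives every point of its support probability at least $\kappa$. By considering the largest and smallest values of $f$, we see that (1) holds for *all* functions with $\gamma=\kappa/2$. Lemma 2 then says that $\beta_i=Q_i$ for all but $44\kappa^{-1}\sqrt r\log(1/\delta)$ coordinates.

We now compare a coalition-proof equilibrium with any experiment that leaves R with independent beliefs. For later use, we allow dependence within groups of cases.

**Proposition 1.** *Let $P$ be any full-support prior on $\Omega$, and divide the cases into $r$ groups of at most $\ell$ cases each. Consider an experiment about $\omega$ with finitely many signals. Suppose that every posterior is a product across groups, and that each factor gives every point of its support probability at least $\kappa$. Let R choose a pure best response $a(s)$ after signal $s$, and put $Z=V(a(s),\omega)$. Then every coalition-proof equilibrium satisfies*
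$$\Pr(Z-w\ge\varepsilon)\le\exp\Big(-\frac{\kappa n\varepsilon}{44\,\ell\sqrt r}\Big)\quad\text{for all }\varepsilon>0.$$
*Consequently, $\mathbb E(Z-w)^+\le44\,\ell\sqrt r/(\kappa n)$.*

**Proof.** Here the signal and the label are independent given $\omega$. Let $\delta=\Pr(Z-w\ge\varepsilon)$ and assume $\delta>0$. Choose a signal conditional on which this event has probability at least $\delta$. Let $Q$ be its posterior and $a$ its action profile. Define
$$E=\{(\omega,x):w(\omega,x)\le V(a,\omega)-\varepsilon\},$$
and let $A$ consist of the profiles $\omega$ whose section $E_\omega$ has positive Lebesgue measure. Then $Q(A)\ge\delta$.

Apply Lemma 2 with the groups as coordinates. It yields a belief $\beta$ on $A$ whose marginals agree with those of $Q$ on all but $b$ groups, where $b\le44\kappa^{-1}\sqrt r\log(1/\delta)$. For a small enough $c>0$, we can choose, for each $\omega\in\operatorname{supp}\beta$, a Borel subset of $E_\omega$ of measure $c\,\beta(\omega)/P(\omega)$. These subsets form a coalition $C\subseteq E$ with $P(C)=c$ and $P(\cdot\mid C)=\beta$.

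R has a best response $a'$ to $\beta$ that agrees with $a$ outside the $b$ exceptional groups. For every $(\omega,x)\in C$,
$$V(a',\omega)\ge V(a,\omega)-\frac{\ell b}{n}\ge w(\omega,x)+\varepsilon-\frac{\ell b}n.$$
Since $C$ does not block, $\varepsilon\le\ell b/n$. Substituting the bound on $b$ gives the first claim, and integrating over $\varepsilon$ gives the second. ∎

**Theorem 2.** *Let the cases be independent and identical. Fix an optimal finite experiment for one case, and let $\kappa$ be the smallest positive probability that any of its posteriors assigns to a state. For every $n$ and every coalition-proof equilibrium, the following hold.*

*(a) S's payoff satisfies*
$$V^*-\frac{44}{\kappa\sqrt n}\le\mathbb Ew\le V^*\qquad\text{and}\qquad\mathbb E|w-V^*|\le\frac{89}{\kappa\sqrt n}.$$

*(b) If $N$ is a weakly open set containing the commitment outcomes, then $\alpha_i\in N$ for all but at most $c_N\sqrt n$ cases $i$. The constant $c_N$ depends on neither $n$ nor the equilibrium.*

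**Proof.** [Part (a)] Run the optimal experiment independently in each case and apply Proposition 1 with $\ell=1$ and $r=n$. Then $Z$ is an average of $n$ independent $[0,1]$-valued variables with mean $V^*$, and $\mathbb E(Z-w)^+\le44/(\kappa\sqrt n)$. This gives the lower bound on $\mathbb Ew$, and the upper bound was noted above. Since $\mathbb Ew\le V^*$ and $\operatorname{Var}Z\le1/(4n)$,
$$\mathbb E|w-V^*|\le2\,\mathbb E(V^*-w)^+\le\mathbb E|V^*-Z|+2\,\mathbb E(Z-w)^+\le\frac1{2\sqrt n}+\frac{88}{\kappa\sqrt n}.$$

[Part (b)] By compactness, there is $\eta>0$ such that every obedient outcome outside $N$ pays S at most $V^*-\eta$. The numbers $V^*-\int v\,d\alpha_i$ are nonnegative, and by part (a) they sum to at most $44\sqrt n/\kappa$. Take $c_N=44/(\kappa\eta)$. ∎

Theorems 1 and 2 together make Bayesian persuasion the limiting prediction of the disclosure game. When the commitment outcome is unique, they determine the limiting joint distribution of state and action, and hence R's payoff too. In Example 1, *every* coalition-proof equilibrium leaves R nearly uninformed about most products.

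The order $1/\sqrt n$ cannot be improved, even with two states and two actions.

**Example 2.** A prosecutor brings $n$ defendants, each independently guilty with probability $1/2$. The judge receives $1$ for a correct verdict and the prosecutor receives $1$ for a conviction, with $0$ otherwise. Thus $V^*=1$. Let $k$ be the number of guilty defendants.

The types with $k\ge n/2$ pool, and R convicts everyone. A type with $k<n/2$ uses his label to select uniformly a list of $2k$ defendants that includes all the guilty ones, and he pools with the types who select that list. Each listed defendant is then guilty with probability $1/2$, and R convicts exactly those listed. Off path, R believes in a profile with the fewest guilty defendants that the message allows. This is an equilibrium with $w=\min\{1,2k/n\}$.

Under a belief $\beta$, R convicts a defendant only if his probability of guilt is at least $1/2$. A coalition therefore earns at most $\min\{1,2\,\mathbb E_\beta[k]/n\}$, and its members with the largest $k$ do not gain. The equilibrium is coalition-proof, and by the central limit theorem
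$$V^*-\mathbb Ew=\mathbb E(1-2k/n)^+\sim\frac1{\sqrt{2\pi n}}.$$

### 4.2. Heterogeneous and Dependent Cases

The proofs of Theorem 1 and Proposition 1 do not use the fact that cases share the same states, actions, or payoffs. Theorem 2(a) therefore holds for independent but heterogeneous cases, with $V^*$ the average of their commitment payoffs and $\kappa$ the smallest of their constants.

Dependence cannot be arbitrary. If all products in Example 1 are known to have the same quality, the game unravels for every $n$. Markov dependence is harmless, although it may change the commitment payoff itself.

**Proposition 2.** *Let $\theta_1,\theta_2,\dots$ be a stationary Markov chain with a strictly positive transition matrix, and let $V_n^*$ be S's commitment payoff for the first $n$ cases. Then $V_n^*-\mathbb Ew\to0$ as $n\to\infty$, uniformly over coalition-proof equilibria.*

**Proof.** Let $\Pi$ be the transition matrix, $\mu_0$ its stationary distribution, and $P_L$ the law of $L$ consecutive states. Fix $\eta\in(0,1/3)$. Choose $g\ge1$ such that $|\Pi^k(\theta,\theta')/\mu_0(\theta')-1|\le\eta$ for all $k\ge g$ and all $\theta,\theta'$. Choose $L\ge2g/\eta$, and divide the cases into consecutive groups of size $\ell=L+2g$, with possibly one shorter group at the end.

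We construct an experiment. It first reveals the first and last state of each full group, and all states of the shorter group. Given this information, the groups are independent. In a full group with endpoints $\theta,\theta'$, the middle $L$ states equal $y=(y_1,\dots,y_L)$ with probability
$$\Pr(y\mid\theta,\theta')=P_L(y)\,\frac{\Pi^g(\theta,y_1)\,\Pi^g(y_L,\theta')}{\mu_0(y_1)\,\Pi^{\ell-1}(\theta,\theta')}\ge\frac{(1-\eta)^2}{1+\eta}P_L(y)\ge(1-3\eta)P_L(y).$$
The experiment publicly marks the group with probability $(1-3\eta)P_L(y)/\Pr(y\mid\theta,\theta')$. Whatever its endpoints, a group is thus marked with probability $1-3\eta$, and its middle states then have law $P_L$. To those states we apply an optimal finite experiment for $L$ cases, with its associated responses. All randomizations are independent across groups.

Every posterior is a product across groups. Its nondegenerate factors come from a finite list that does not depend on $n$, so Proposition 1 applies with fixed $\kappa$ and $\ell$. It gives
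$$\mathbb Ew\ge(1-3\eta)\frac L\ell V_L^*-O(n^{-1/2}).$$
An experiment about all $n$ states is also an experiment about each block of $L$ consecutive states, so $V_n^*\le V_L^*+L/n$. Hence $0\le V_n^*-\mathbb Ew\le4\eta+O(n^{-1/2})$, where the error term does not depend on the equilibrium. Since $\eta$ was arbitrary, the claim follows. ∎

## 5. A Model with a Deterministic Message Mapping

We now remove the label and take each case from the main model of Titova and Zhang (2025). The action set $J$ is finite, $v:J\to[0,1]$ does not depend on the state, and $u$ is bounded and measurable. The state space is either finite or *rich*, meaning a compact convex subset of $\mathbb R^d$ with an atomless prior. Cases are independent and identical. A type is now just $\omega$, and a message is a Borel subset of $\Theta^n$ containing $\omega$. Definitions 1 and 2 apply with this change.

For finite $\Theta$, we use the following condition, which holds for generic $u$:

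**(G)** Every action that is a best response to some belief is the unique best response to some belief.

**Theorem 3.** *Consider the game without labels, with finite $J$ and state-independent $v$.*

*(a) For every $n$, a coalition-proof equilibrium in pure strategies exists.*

*(b) If $\Theta$ is rich, there is a constant $c$ such that, for all $n$, every coalition-proof equilibrium has $0\le V^*-\mathbb Ew\le c/\sqrt n$.*

*(c) If $\Theta$ is finite and (G) holds, there is a constant $c$ such that, for all $n\ge2$, every coalition-proof equilibrium has $0\le V^*-\mathbb Ew\le c\,(\log n/n)^{1/3}$.*

**Proof.** [Part (a)] We adapt the greedy construction of Bertomeu and Cianciaruso (2018) and Gieczewski and Titova (2026). List the profiles in $J^n$ as $a^1,a^2,\dots$ in weakly decreasing order of $V$. Call a Borel set $C$ *$k$-obedient* if $P(C)>0$ and $a^k$ is a best response to $P(\cdot\mid C)$.

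At step $k$, take a maximal family of disjoint $k$-obedient sets of unassigned types. The family is countable because its members have positive probability. Let $W_k$ be its union, together with all unassigned types at which $a^k$ is optimal under complete information. Every type is assigned at some step, and no $k$-obedient set remains after step $k$.

Let the types in $W_k$ send $W_k$, and let R answer with $a^k$. If $P(W_k)>0$, then $W_k$ is $k$-obedient. If $W_k$ is nonempty and null, then $a^k$ is optimal at each of its points, and R may believe in any one of them. After an off-path message $m$, let R believe in a type in $m$ with the lowest equilibrium payoff and choose a pure best response. By construction, that response pays at most this type's equilibrium payoff, so it deters all of $m$.

Suppose $C$ blocks. Then it also blocks with S's favorite pure best response $a^k$ to $P(\cdot\mid C)$. Its members earn less than $V(a^k)$, so all of them remained after step $k$. But $C$ is $k$-obedient, a contradiction.

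[Part (b)] By Proposition 2 of Titova and Zhang (2025), a commitment outcome exists and is given by a partition of $\Theta$, with one cell for each action. For each cell of positive probability, let $\mu_j$ be the posterior on it. Let $F$ be the span of the functions $u(j',\cdot)$, $j'\in J$. On $F$ modulo the $\mu_j$-almost surely constant functions, both the standard deviation and the oscillation under $\mu_j$ are norms. The dimension is finite, so (1) holds for all $\mu_j$ with a common $\gamma\in(0,1]$.

Apply the partition in every case, and let $Z$ be S's resulting payoff. Fix $\varepsilon>0$ and suppose $\delta=\Pr(Z-w\ge\varepsilon)>0$. For some recommended profile $a=(j_1,\dots,j_n)$, the posterior $Q=\bigotimes_i\mu_{j_i}$ gives probability at least $\delta$ to $A=\{\omega:w(\omega)\le V(a)-\varepsilon\}$. Lemma 2 yields a belief $\beta$ on $A$ under which $j_i$ remains optimal in all but $b\le22\gamma^{-1}\sqrt n\log(1/\delta)$ cases.

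This belief has bounded density relative to $P$, so some positive multiple $g$ of that density takes values in $[0,1]$. Because $P$ is atomless, Lyapunov's theorem (see Dvoretzky, Wald, and Wolfowitz, 1951) provides a Borel set $C\subseteq A$ with $\int_Cf\,dP=\int fg\,dP$ for any prescribed finite list of bounded measurable functions $f$. Take the constant function and all functions $u(j',\theta_i)$. Then $P(C)>0$, and $P(\cdot\mid C)$ has the same best responses as $\beta$. Since $C$ does not block, $\varepsilon\le b/n$. Thus $\delta\le\exp(-\gamma\varepsilon\sqrt n/22)$, and integration gives $V^*-\mathbb Ew\le22/(\gamma\sqrt n)$.

[Part (c)] The constants $c_0,c_1,c_2$ below are positive and depend only on the case. Let $J_0$ be the set of actions that are best responses to some belief. For each $j\in J_0$, choose a belief $\nu_j$ at which $j$ is uniquely optimal. Assign a small positive multiple of $\nu_j$ to action $j$, and assign the rest of the prior to a best response to that remainder. The resulting outcome $\psi$ satisfies
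$$\sum_\theta\psi(j,\theta)\,[u(j,\theta)-u(j',\theta)]\ge c_0\quad\text{for all }j\in J_0,\ j'\ne j.$$
Let $\alpha^*$ be a commitment outcome and let $\varepsilon\in(0,1)$. The outcome $(1-\varepsilon)\alpha^*+\varepsilon\psi$ pays S at least $V^*-\varepsilon$. Under its posterior $\mu_j$, action $j$ beats every other action by at least $c_0\varepsilon$. Hence $j$ stays optimal at all beliefs within $\ell^1$-distance $c_1\varepsilon$ of $\mu_j$.

Draw recommendations from this outcome independently across cases, and let $Z$ be S's payoff. Suppose $s>0$ and $\Pr(Z-w\ge s)\ge1/n$. As in part (b), there is a profile $a$ whose posterior $Q=\bigotimes_i\mu_{j_i}$ gives probability at least $1/n$ to $A=\{w\le V(a)-s\}$.

The ratio $Q(\omega)/P(\omega)$ depends only on how often each pair $(j_i,\theta_i)$ occurs, so it takes at most $(n+1)^{|J||\Theta|}$ values. It is therefore constant on some $C\subseteq A$ with $Q(C)\ge(n+1)^{-|J||\Theta|-1}$. For this set, $\beta:=P(\cdot\mid C)=Q(\cdot\mid C)$. Write $D$ for relative entropy. Pinsker's inequality and the superadditivity of $D$ against a product measure give
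$$\frac12\sum_i\|\beta_i-\mu_{j_i}\|_1^2\le\sum_iD(\beta_i\,\|\,\mu_{j_i})\le D(\beta\,\|\,Q)=\log\frac1{Q(C)}.$$
So $j_i$ is optimal under $\beta_i$ in all but $c_2\varepsilon^{-2}\log n$ cases. Since $C$ does not block, $s\le c_2\log n/(n\varepsilon^2)$.

It follows that $\Pr(Z-w\ge s)<1/n$ for $s=2c_2\log n/(n\varepsilon^2)$. Therefore
$$V^*-\mathbb Ew\le\varepsilon+\frac{2c_2\log n}{n\varepsilon^2}+\frac1n.$$
Taking $\varepsilon=(\log n/n)^{1/3}$ completes the proof. ∎

Condition (G) cannot simply be omitted from part (c). Take two equally likely states, and suppose S values only one action, which is optimal only at a single irrational belief. Then $V^*>0$. But conditioning on a subset of $\Theta^n$ produces only rational beliefs, so the equilibrium in part (a) never induces that action. Labels and rich states remove this obstruction.

## 6. Conclusion

For a single decision, verifiability substitutes for commitment only under special preferences, and often only in selected equilibria. With many independent finite-state cases and labeled evidence, coalition-proof equilibria exist for all continuous additive preferences, and all of them approach the commitment solution. The commitment assumption can thus be justified by the scale of a sender's activity, without repeated play or a mediator.

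The argument requires that S can certify arbitrary statements about his cases jointly. We have not determined how small a family of statements would suffice. Nor have we determined whether the commitment payoff can always be approached in equilibrium when preferences are state-dependent and labels are unavailable.
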